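# Error bounds independent of the regularization parameter for descent methods in optimal control

Claude

*Autonomous unpublished manuscript*

We consider a combined regularization and descent method whose inner iterations stop when the descent direction is short. For two classes of control problems with box constraints and an integral regularizer, we show that the length of this direction bounds the distance to the regularized solution, uniformly in the regularization parameter and in the target. For a scalar linear differential equation of order $m$ with smooth coefficients and a running cost with continuous, bounded, positive second derivative in the state, the bound in $L_2$ has the sharp Hölder exponent $1/(2m)$. For the Poisson tracking problem on a bounded Lipschitz domain of dimension at most three, it holds with some positive exponent. In both classes the method converges strongly for arbitrary tolerances tending to zero.

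## 1. Introduction

Many problems of optimal control have the form

$$\min_{x\in D}\longrightarrow f(x),\tag{1.1}$$

where $D$ is a convex closed subset of a reflexive Banach space $E$ and $f$ is smooth and convex. When (1.1) is ill-posed, the Tikhonov approach [16] replaces it with the perturbed problems

$$\min_{x\in D}\longrightarrow f_\varepsilon(x)=f(x)+\varepsilon\varphi(x),\qquad\varepsilon>0,\tag{1.2}$$

where $\varphi$ is uniformly convex. We denote the solution of (1.2) by $x^\varepsilon$.

Developing an idea from [11], Ali [1] proposed to solve (1.2) by descent along the direction $d=y^\varepsilon(x)-x$, where $y^\varepsilon(x)$ solves the auxiliary problem

$$\min_{y\in D}\longrightarrow\langle\nabla f(x),y\rangle+\varepsilon\varphi(y).\tag{1.3}$$

For strongly convex $\varphi$, the error bound of [1, Proposition 3.3] gives $\|x-x^\varepsilon\|=O(\|d\|/\varepsilon)$ as $\varepsilon\to0$. Accordingly, the descent is continued until $\|d\|\le\varepsilon^{1+\delta}$ with $\delta>0$, and only then is $\varepsilon$ decreased. The method was tested in [1] on the problem of minimizing $\int_0^1u^2\,dt$ subject to $\dot u=x$, $u(0)=0$, $|x|\le1$.

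In this paper, we ask whether the tolerance has to be related to $\varepsilon$ at all for problems of this kind. That is, does a short direction $d$ guarantee a small error uniformly in $\varepsilon$?

The known estimates suggest that it does not. The later two-level methods in [10] also require tolerances $o(\varepsilon)$ for their residuals. The standard a posteriori bound for the control error contains the factor $1/\varepsilon$ [17]; see [8] for a recent study of how residual estimates depend on $\varepsilon$. Estimates for the control that remain valid in the limit $\varepsilon=0$ are usually obtained under structural assumptions on the solution, such as the bang-bang property or source and measure conditions; see [5, 7, 13].

We show that the answer is nevertheless positive, without such assumptions. For the control problems of order $m$ specified in Section 2, we prove

$$\|x-x^\varepsilon\|_{L_1}\le C\|x-y^\varepsilon(x)\|_{L_1}^{1/m}\qquad\forall x\in D,\ \forall\varepsilon>0.\tag{1.4}$$

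The constant does not depend on the target, and singular arcs and chattering are allowed. For every $m$, the exponent is best possible even for one fixed problem. For the Poisson tracking problem in dimension at most three, we obtain (1.4) with some positive exponent. The differential equation is essential here, since no such bound holds for general convex quadratic functions on a box.

For $\dot u=x$ and a quadratic cost, (1.4) can be deduced from the $L_1$ theory of second-order equations [4]. For $m\ge2$ and for the Poisson problem, the optimality system has order at least four, and the maximum principle behind that theory is not available. To our knowledge, the bounds are new in these cases. The sharp exponent comes from Shadrin's theorem on spline projectors [14].

## 2. Regularization of control problems

We first record what holds under the general assumptions of [1]. There, $\nabla f$ has a Lipschitz constant $L_f$, the map $\nabla\varphi$ is Lipschitz continuous, and

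$$\langle\nabla\varphi(y)-\nabla\varphi(x),y-x\rangle\ge2\theta(\|y-x\|)\|y-x\|$$

for a continuous increasing function $\theta$ with $\theta(0)=0$. If (1.1) is solvable, then $x^\varepsilon$ converges strongly, as $\varepsilon\to0$, to the solution $x^*$ that has the least value of $\varphi$ [1, Proposition 2.3].

For $x\in D$ and $\varepsilon>0$, we use throughout the notation

$$y=y^\varepsilon(x),\qquad d=y-x,\qquad e=x-x^\varepsilon,\qquad q=\nabla f(x)-\nabla f(x^\varepsilon).$$

Thus $e+d=y-x^\varepsilon$. The optimality conditions for (1.3) and (1.2) are

$$\langle\nabla f(x)+\varepsilon\nabla\varphi(y),z-y\rangle\ge0,\qquad\langle\nabla f_\varepsilon(x^\varepsilon),z-x^\varepsilon\rangle\ge0\qquad\forall z\in D.\tag{2.1}$$

**PROPOSITION 2.1.** *Under the general assumptions, $8\varepsilon\theta(\|e+d\|)\|e+d\|\le L_f\|d\|^2$.*

*Proof.* Take $z=x^\varepsilon$ and $z=y$ in the two inequalities (2.1) and add them. The Baillon–Haddad inequality $\langle q,e\rangle\ge\|q\|^2/L_f$ (see [2]) then gives

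$$2\varepsilon\theta(\|e+d\|)\|e+d\|\le-\langle q,e+d\rangle\le\|q\|\|d\|-\|q\|^2/L_f\le L_f\|d\|^2/4.\qquad\square$$

So a standard argument already permits tolerances $o(\sqrt\varepsilon)$. Example 6.1 shows that this is the limit of the test in general.

We now turn to control problems. We write $\|\cdot\|_p$ and $\|\cdot\|_{p,J}$ for the norms of $L_p(\Omega)$ and $L_p(J)$, and we use the following assumptions.

**(A1)** $E=L_2(\Omega)$ for a bounded open set $\Omega$, and $D=\{x\in E\mid |x(t)|\le1\text{ a.e.}\}$.

**(B1)** $\varphi(x)=\int_\Omega\varphi_0(x(t))\,dt$, where $\varphi_0:\mathbb R\to\mathbb R$ is strongly convex and has a Lipschitz continuous derivative.

The cost function satisfies one of the next two conditions.

**(A2)** $\Omega=(0,1)$, and the state $u=Sx$ solves

$$\ell u:=u^{(m)}+\sum_{j<m}a_ju^{(j)}=x,\qquad u(0)=\dots=u^{(m-1)}(0)=0,$$

where $m\ge1$ and $a_j\in C^m[0,1]$. The cost is

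$$f(x)=\int_0^1[F(t,u(t))-b(t)u(t)]\,dt.$$

Here $b\in L_2$, the functions $F,F_u,F_{uu}$ are continuous on $[0,1]\times\mathbb R$, and $F_{uu}$ is positive and bounded.

**(A2′)** $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with $n\le3$. The state $u=Sx\in H^1_0(\Omega)$ solves $-\Delta u=x$, and $f(x)=\frac12\|u-b\|_2^2$ with $b\in L_2$.

We call $b$ the target. In both cases the general assumptions hold and (1.1) has a unique solution. The test problem of [1] satisfies (A2) with $m=1$.

Apart from $|e|\le2$ and $|d|\le2$, we need only one property of problem (1.3). It involves neither $\varepsilon$ nor $\varphi$.

**LEMMA 2.2.** *If (A1) and (B1) hold, then*

$$q(t)\,(e(t)+d(t))\le0\quad\text{a.e. in }\Omega.\tag{2.2}$$

*Proof.* Let $G$ be the set where (2.2) fails. In the first inequality (2.1), take $z=x^\varepsilon$ on $G$ and $z=y$ elsewhere. In the second, take $z=y$ on $G$ and $z=x^\varepsilon$ elsewhere. Adding them and using the monotonicity of $\varphi_0'$ gives $\int_Gq(e+d)\,dt\le0$. Hence $G$ has measure zero. □

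## 3. Error bound for ordinary differential equations

In this section, $C$ denotes constants depending only on $\ell$ and $F$. Set

$$W=\{\psi\in H^m(0,1)\mid\psi(1)=\dots=\psi^{(m-1)}(1)=0\},\qquad(g,\psi)=\int_0^1g^{(m)}\psi^{(m)}dt.$$

For a finite set $Z\subset(0,1)$, let $W_Z$ consist of the functions in $W$ that vanish on $Z$. We rely on the following solution of de Boor's conjecture.

**PROPOSITION 3.1** (Shadrin [14]). *For each $m$ there is a number $\Lambda_m$ such that, on any interval and for any finite set of knots, the $L_2$-orthogonal projector onto the splines of degree at most $m-1$ has norm at most $\Lambda_m$ as an operator in $L_\infty$.*

The next lemma takes the place of the maximum principle. Its second step is a form of the known fact that weighted least squares solutions are convex combinations of interpolating ones [3, 15].

**LEMMA 3.2.** *Let $g\in W_Z$ and $w\in L_1$ satisfy $wg\ge0$ a.e. and*

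$$\Big|(g,\psi)+\int_0^1w\psi\,dt\Big|\le M\|\psi^{(m)}\|_1\qquad\forall\psi\in W_Z.$$

*Then $\|g^{(m)}\|_\infty\le(1+\Lambda_m)M$.*

*Proof.* We first prove a discrete statement. Let $Y\subset(0,1)$ be finite, $h\in L_\infty$, $s_i\in(0,1)$, and $\omega_i\ge0$. We claim that if $g\in W_Y$ satisfies

$$(g,\psi)+\sum_{i=1}^N\omega_ig(s_i)\psi(s_i)=\int_0^1h\psi^{(m)}dt\qquad\forall\psi\in W_Y,\tag{3.1}$$

then $\|g^{(m)}\|_\infty\le(1+\Lambda_m)\|h\|_\infty$.

*Step 1.* Let $N=0$. By Taylor's formula, $\psi\mapsto\psi^{(m)}$ maps $W_Y$ onto the orthogonal complement in $L_2$ of

$$\Sigma=\operatorname{span}\{(t-s)_+^{m-1}\mid s\in Y\}.$$

Hence $g^{(m)}=h-Ph$, where $P$ is the orthogonal projector onto $\Sigma$.

Extend $h$ by zero to $[-T,1]$ and project it onto the splines with knots $Y$ on this interval. The result has the form $\pi_T+\sigma_T$, where $\pi_T$ is a polynomial of degree at most $m-1$ and $\sigma_T\in\Sigma$. Since $\|\pi_T\|_{2,(-T,0)}\le\|h\|_2$, rescaling shows that $\pi_T\to0$ uniformly on $[0,1]$ as $T\to\infty$. Therefore $\sigma_T=P(h-\pi_T)\to Ph$ uniformly. Proposition 3.1 now gives $\|Ph\|_\infty\le\Lambda_m\|h\|_\infty$.

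*Step 2.* We use induction on $N$, for all $Y$ simultaneously. We may assume that $s=s_N\notin Y$, since otherwise the last term of the sum vanishes. Let $[g,\psi]$ be the left-hand side of (3.1) without that term. This is an equivalent inner product on $W_Y$. So there is $r\in W_Y$ with $[r,\psi]=\psi(s)$ for all $\psi\in W_Y$, and $r(s)=[r,r]>0$. Put

$$g_1=g+\omega_Ng(s)\,r,\qquad g_2=g-\frac{g(s)}{r(s)}\,r.$$

Then $g_1$ satisfies (3.1) with $N-1$ terms in $W_Y$, and $g_2$ satisfies it with $N-1$ terms in $W_{Y\cup\{s\}}$. Since $g$ lies on the segment $[g_1,g_2]$, the claim follows.

*Step 3.* Now let $g$ and $w$ be as in the lemma, and fix $\tau>0$. Split $(0,1)$ into finitely many intervals $I_i$ with $\|w\|_{1,I_i}\le\tau$, and set $w_i=\int_{I_i}w\,dt$. Since $wg\ge0$, we can choose $s_i\in I_i$ with $w_ig(s_i)\ge0$. For $\psi\in W$,

$$\Big|\int_0^1w\psi\,dt-\sum_iw_i\psi(s_i)\Big|\le\tau\|\psi'\|_1\le\tau\|\psi^{(m)}\|_1.$$

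Form $Y$ by adding to $Z$ the points $s_i$ with $g(s_i)=0$. For the remaining points put $\omega_i=w_i/g(s_i)\ge0$. By the Hahn–Banach theorem, (3.1) holds with some $h$ such that $\|h\|_\infty\le M+\tau$. It remains to let $\tau\to0$. □

Let $v=Se$ be the error in the state, and let $\ell^*$ be the formal adjoint of $\ell$.

**LEMMA 3.3.** *Let (A1), (A2), and (B1) hold. Then $q\in W$ and $\ell^*q=cv$, where $c$ belongs to a fixed equicontinuous family of functions with $C^{-1}\le c\le C$. Moreover,*

$$\int_0^1e\psi\,dt=\int_0^1v\,\ell^*\psi\,dt=\int_0^1c^{-1}\ell^*q\,\ell^*\psi\,dt\qquad\forall\psi\in W,\tag{3.2}$$

$$\|q\|_{H^m}\le C\|d\|_1,\tag{3.3}$$

*and $e=0$ a.e. on the set $\{q=0\}$.*

*Proof.* Integration by parts gives the first equality in (3.2). It also shows that $S^*h$ is the solution in $W$ of $\ell^*\psi=h$. Since $\nabla f(x)=S^*(F_u(\cdot,Sx)-b)$, we obtain $\ell^*q=cv$ with

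$$c(t)=\int_0^1F_{uu}\big(t,(Sx^\varepsilon)(t)+sv(t)\big)\,ds.$$

The functions in $S(D)$ are uniformly bounded and uniformly Lipschitz, which gives the properties of $c$.

Next, $\|q\|_\infty\le C\|q\|_{H^m}\le C\|v\|_2$. By (3.2) and (2.2),

$$\int_0^1cv^2dt=\int_0^1eq\,dt\le\|d\|_1\|q\|_\infty.$$

These inequalities yield (3.3).

Finally, the weak derivatives of a Sobolev function vanish a.e. on its zero set. Applying this to $q$ and then to $v$, we get $v=0$ and $e=\ell v=0$ a.e. on $\{q=0\}$. □

The main estimate is a sum over the intervals between zeros of $q$. We use weights that decay geometrically in the number of zeros, in the spirit of the decay estimates for band matrices and splines in [6, 12].

**PROPOSITION 3.4.** *Let (A1), (A2), and (B1) hold. If $0=t_0<t_1<\dots<t_p=1$ and $q(t_i)=0$ for $i\ge1$, then*

$$\sum_{i=1}^p\|v\|_{\infty,(t_{i-1},t_i)}^{1/m}\le C\|d\|_1^{1/m}.$$

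*Proof.* Set $Z=\{t_1,\dots,t_{p-1}\}$, and group the intervals into blocks

$$J_l=[t_{(l-1)m},t_{\min\{lm,p\}}],\qquad l=1,\dots,\lceil p/m\rceil.$$

Each block contains either $m$ points of $Z$ or the point $1$. Hence, for $\psi\in W_Z$, each of $\psi,\dots,\psi^{(m-1)}$ has a zero in each block, by Rolle's theorem or by the definition of $W$. It follows that

$$\|\psi^{(j)}\|_{\infty,J_l}\le|J_l|^{m-j-1}\|\psi^{(m)}\|_{1,J_l},\qquad0\le j<m.\tag{3.4}$$

Note that $q\in W_Z$ and that $q^{(m)}$ is continuous by Lemma 3.3. Put

$$U_l=\|q^{(m)}\|_{\infty,J_l},\qquad Q_l=\|q^{(m)}\|_{1,J_l},\qquad\mu_l=|J_l|^{m-1}\|d\|_{1,J_l}+Q_l.$$

Fix an index $k$ and a number $\tau\in(0,1)$. Below, $C_\tau$ may also depend on $\tau$, whereas $C$ may not. Set $\zeta_l=(1+\tau)^{-|l-k|}$, so that $|\zeta_{l+1}-\zeta_l|\le\tau\zeta_l$. By rescaling a fixed smooth step function on each block, we obtain a smooth positive function $\zeta$ that passes from $\zeta_l$ to $\zeta_{l+1}$ on $J_l$ and satisfies

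$$|(\zeta-\zeta_l)^{(j)}|\le C\tau\zeta_l|J_l|^{-j}\quad\text{on }J_l,\qquad0\le j\le m.$$

The Leibniz rule and (3.4) give, for $\psi\in W_Z$,

$$\|(\zeta\psi)^{(m)}-\zeta_l\psi^{(m)}\|_{s,J_l}\le C\tau\zeta_l\|\psi^{(m)}\|_{s,J_l},\qquad s\in\{1,\infty\}.\tag{3.5}$$

By mollifying $c$, we also obtain a positive function $\tilde c$ with $|\tilde c/c-1|\le\tau$ and $\|\tilde c\|_{C^m}\le C_\tau$.

We apply Lemma 3.2 to

$$g=\zeta q,\qquad w=-\tilde c\,\zeta\,(e+d).$$

Indeed, $wg\ge0$ by (2.2). Take $\psi\in W_Z$ and put $\chi=\tilde c\zeta\psi\in W$. By (3.2),

$$(g,\psi)+\int_0^1w\psi\,dt=\int_0^1\big[g^{(m)}\psi^{(m)}-c^{-1}\ell^*q\,\ell^*\chi-d\chi\big]dt.\tag{3.6}$$

Write $\Psi_l=\|\psi^{(m)}\|_{1,J_l}$. On $J_l$ we have

$$(-1)^m\ell^*q=q^{(m)}+R_1,\qquad(-1)^mc^{-1}\ell^*\chi=\zeta_l\psi^{(m)}+R_2+R_3.$$

Here $R_2=(\tilde c/c)(\zeta\psi)^{(m)}-\zeta_l\psi^{(m)}$, while $R_1$ and $R_3$ contain only derivatives of order less than $m$ of $q$ and of $\zeta\psi$, respectively. Applying (3.4) to $q$ and $\zeta\psi$, and using (3.5), we get

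$$\|R_1\|_{\infty,J_l}\le CQ_l,\qquad\|R_2\|_{1,J_l}\le C\tau\zeta_l\Psi_l,\qquad\|R_3\|_{\infty,J_l}\le C_\tau\zeta_l\Psi_l.$$

In the same way,

$$\|g^{(m)}-\zeta_lq^{(m)}\|_{\infty,J_l}\le C\tau\zeta_lU_l,\qquad\|\chi\|_{\infty,J_l}\le C\zeta_l|J_l|^{m-1}\Psi_l.$$

The two terms $\zeta_lq^{(m)}\psi^{(m)}$ in (3.6) cancel. Hence the integral over $J_l$ is at most

$$(C\tau\zeta_lU_l+C_\tau\zeta_l\mu_l)\Psi_l$$

in absolute value. With $X=\max_l\zeta_lU_l$, Lemma 3.2 yields

$$(1-C\tau)X\le\|g^{(m)}\|_\infty\le(1+\Lambda_m)\big(C\tau X+C_\tau\max_l\zeta_l\mu_l\big).$$

We now fix $\tau$ small enough, depending only on $\ell$ and $F$. Then

$$U_k\le X\le C\max_l\,(1+\tau)^{-|l-k|}\mu_l.$$

Take $m$th roots, replace the maximum with the sum, and sum over $k$. Hölder's inequality and $\sum_l|J_l|=1$ give

$$\sum_kU_k^{1/m}\le C\sum_l\mu_l^{1/m}\le C\|d\|_1^{1/m}+C\sum_lQ_l^{1/m}.\tag{3.7}$$

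If $|J_l|\le h_0$, then $Q_l\le h_0U_l$. For a sufficiently small constant $h_0$, these terms are absorbed by the left-hand side of (3.7). There are at most $1/h_0$ other blocks, and for each of them $Q_l\le C\|d\|_1$ by (3.3). Therefore

$$\sum_kU_k^{1/m}\le C\|d\|_1^{1/m}.$$

Finally, $v=c^{-1}\ell^*q$ and (3.4) give $\|v\|_{\infty,J_k}\le CU_k$, and each block consists of at most $m$ intervals. □

We can now establish the error bound.

**THEOREM 3.5.** *Let (A1), (A2), and (B1) hold. There is a constant $C$, depending only on $\ell$ and $F$, such that for all $\varepsilon>0$ and $x\in D$,*

$$\|x-x^\varepsilon\|_1\le C\|x-y^\varepsilon(x)\|_1^{1/m},\qquad\|x-x^\varepsilon\|_2\le C\|x-y^\varepsilon(x)\|_2^{1/(2m)}.\tag{3.8}$$

*Proof.* Let $I$ be a component of $\{t\in(0,1)\mid q(t)\ne0\}$. By (2.2), $|e+d|=-(e+d)\operatorname{sign}q$ on $I$. Hence

$$|e|\le2|d|-e\operatorname{sign}q\quad\text{a.e. on }I.\tag{3.9}$$

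Put $\rho=\|v\|_{\infty,I}^{1/m}$. We claim that

$$\|e\|_{1,I}\le C\rho+2\|d\|_{1,I}.\tag{3.10}$$

This is clear if $\rho=0$, since then $e=0$ on $I$. It is also clear if $|I|\le4\rho$, since $|e|\le2$.

Otherwise, take $\psi\in C_0^\infty(I)$ such that $0\le\psi\le1$, $\psi=1$ at distance at least $\rho$ from the ends of $I$, and $|\psi^{(j)}|\le C\rho^{-j}$ for $j\le m$. Then $\|\ell^*\psi\|_1\le C\rho^{1-m}$. Since $\operatorname{sign}q$ is constant on $I$, relations (3.9) and (3.2) give

$$\|e\|_{1,I}\le4\rho+2\|d\|_{1,I}+\Big|\int_Iv\,\ell^*\psi\,dt\Big|\le4\rho+2\|d\|_{1,I}+C\rho^m\rho^{1-m}.$$

This proves (3.10).

The ends of any finite family of components, together with $0$ and $1$, form a partition to which Proposition 3.4 applies. We may therefore sum (3.10) over all components. Since $e=0$ a.e. on $\{q=0\}$, we obtain

$$\|e\|_1\le C\|d\|_1^{1/m}+2\|d\|_1.$$

Both bounds follow, because $\|d\|_1\le\|d\|_2\le2$ and $\|e\|_2^2\le2\|e\|_1$. □

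## 4. Error bound for the Poisson equation

Now let (A1), (A2′), and (B1) hold. Then $v=Se$ and $q=Sv$. We use standard elliptic theory [9]. Since $n\le3$, the operator $S$ maps $L_2$ continuously into $L_\infty$. Also, $q\in H^4_{\mathrm{loc}}(\Omega)$ is continuous in $\Omega$ and $\Delta^2q=e$.

As in Lemma 3.3, $e=0$ a.e. on $Z=\{t\in\Omega\mid q(t)=0\}$. Moreover,

$$\|v\|_2^2=\int_\Omega eq\,dt\le\|d\|_1\|q\|_\infty\le C\|d\|_1\|v\|_2,$$

so that

$$\|q\|_\infty\le C\|d\|_1.\tag{4.1}$$

For a dyadic cube $R$ of side $r$, let $aR$ be the closed concentric cube of side $ar$. We consider only cubes with $3R\subset\Omega$, and we set

$$\sigma(R)=r^{-4}\|q\|_{\infty,3R},\qquad\mu(R)=r^{-n}\|d\|_{1,3R}.$$

Each child $R'$ of $R$ satisfies $3R'\subset2R$. In particular, $\sigma(R')\le16\sigma(R)$.

**LEMMA 4.1.** *There are constants $\kappa\in(0,1/4]$ and $C$, depending only on $n$, with the following properties.*

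*(i) If every point of $2R$ lies within distance $\kappa r$ of $Z$, then $\sigma(R')\le\frac12(\sigma(R)+\mu(R))$ for each child $R'$ of $R$.*

*(ii) If $2R\cap Z=\emptyset$, then $\|e\|_{1,R}\le C(\sigma(R)+\mu(R))|R|$.*

*Proof.* By scaling we may take $r=1$. Write $\sigma=\sigma(R)$ and $\mu=\mu(R)$.

(i) Choose a cutoff function $0\le\zeta\le1$, supported in the interior of $3R$ and equal to $1$ on $\frac52R$. Put

$$g=\zeta^2q,\qquad G=\Delta g-\zeta^2\Delta q=4\zeta\nabla\zeta\cdot\nabla q+q\Delta(\zeta^2).$$

Integration by parts gives

$$\int\zeta^2|\nabla q|^2=-\int q(\Delta g-G)+\frac12\int q^2\Delta(\zeta^2).$$

Hence $\|G\|_2^2\le C\sigma(\|\Delta g\|_2+\|G\|_2+\sigma)$, and so $\|G\|_2^2\le C\sigma(\|\Delta g\|_2+\sigma)$.

Next, a direct computation shows that

$$\Delta q\,\Delta(\zeta^4q)=(\Delta g)^2-G^2+8|\nabla\zeta|^2q(\Delta g-G).$$

The integral of the left-hand side equals $\int\zeta^4eq$, which is at most $\sigma\mu$ by (2.2). Thus

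$$\|\Delta g\|_2^2\le\sigma\mu+C\sigma(\|\Delta g\|_2+\sigma),$$

and therefore $\|g\|_{H^2}\le C(\sigma+\mu)$.

For $n\le3$, the space $H^2$ on a cube embeds in $C^{1/2}$. Each point of $2R$ is within distance $\kappa$ of a zero of $q$ lying in $\frac52R$. So $|q|\le C\kappa^{1/2}(\sigma+\mu)$ on $2R$, and it suffices to take $\kappa$ small.

(ii) The function $q$ has constant sign on $2R$, so the inequality in (3.9) holds there. Multiply it by a cutoff function $\psi$ supported in $2R$ and equal to $1$ on $R$. Then integrate, using $\int e\psi=\int q\Delta^2\psi$. □

**THEOREM 4.2.** *Let (A1), (A2′), and (B1) hold. There are constants $\gamma>0$, depending only on $n$, and $C$, depending only on $\Omega$, such that for all $\varepsilon>0$ and $x\in D$,*

$$\|x-x^\varepsilon\|_1\le C\|x-y^\varepsilon(x)\|_1^{\gamma},\qquad\|x-x^\varepsilon\|_2\le C\|x-y^\varepsilon(x)\|_2^{\gamma/2}.\tag{4.2}$$

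*Proof.* Call a cube $R$ *active* if $2R\cap Z\ne\emptyset$. Call it *porous* if it is active and the hypothesis of Lemma 4.1(i) fails. We first show that few points lie in many porous cubes.

If $R$ is porous, then $3R$ contains a ball $B_R$ of radius $\kappa r/2$ on which

$$\kappa r/2\le\operatorname{dist}(\cdot,Z)\le3\sqrt n\,r.$$

A given point can therefore lie in such balls for only a bounded number of values of $r$, and for a bounded number of cubes of each size. Consequently, there is an integer $K$, depending only on $n$, such that for every cube $P$,

$$\sum_{R\subset P,\ R\text{ porous}}|R|\le\frac K2|P|.\tag{4.3}$$

Fix a cube $R_0$, and let $N(t)$ be the number of porous cubes $R\subset R_0$ containing $t$. We use the usual John–Nirenberg iteration. For an integer $j\ge0$, the set $\{N>jK\}$ is the disjoint union of the porous cubes that have exactly $jK$ porous strict ancestors in $R_0$. By (4.3) and Chebyshev's inequality, $N>(j+1)K$ on at most half of each of them. Hence

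$$|\{t\in R_0\mid N(t)>jK\}|\le2^{-j}|R_0|.\tag{4.4}$$

Put $\mathcal M(t)=\sup_{R\ni t}\mu(R)$. The Hardy–Littlewood inequality gives

$$|\{\mathcal M>\lambda\}|\le C\|d\|_1/\lambda\qquad\forall\lambda>0.\tag{4.5}$$

Suppose that $\sigma(R_0)\le\lambda$. Take $t\in R_0\setminus Z$ with $N(t)\le jK$ and $\mathcal M(t)\le\lambda$. Follow the dyadic cubes containing $t$ from $R_0$ down to the first inactive cube $R$, which exists because $t\notin Z$. When we leave a porous cube, the number $\max\{\sigma,\lambda\}$ is multiplied by at most $16$. When we leave any other active cube, it does not increase, by Lemma 4.1(i). Thus $\sigma(R)\le16^{jK}\lambda$, and Lemma 4.1(ii) gives

$$\|e\|_{1,R}\le C16^{jK}\lambda|R|.\tag{4.6}$$

The cubes $R$ obtained in this way are maximal inactive subcubes of $R_0$, so any two of them are equal or disjoint.

Let $\eta=\|d\|_1$. If $\eta=0$, then $e=0$ by (4.1). If $\eta\ge1$, the first bound follows from $|e|\le2$. Otherwise, choose a dyadic length $r_0\in[\eta^{1/8},2\eta^{1/8})$. Since $\Omega$ is Lipschitz, the cubes $R_0$ of side $r_0$ with $3R_0\subset\Omega$ cover $\Omega$ up to a set of measure at most $Cr_0$. By (4.1), all of them satisfy $\sigma(R_0)\le\lambda:=C\eta^{1/2}$.

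We use (4.6) on the cubes found above, $e=0$ a.e. on $Z$, and $|e|\le2$ on the rest of $\Omega$. Together with (4.4) and (4.5), this gives

$$\|e\|_1\le C\big(\eta^{1/8}+2^{-j}+\eta^{1/2}+16^{jK}\eta^{1/2}\big).$$

Take the largest $j$ with $16^{jK}\le\eta^{-1/4}$. Then $2^{-j}\le2\eta^{1/(16K)}$, and the first bound holds with $\gamma=1/(16K)$. The second follows from $\|e\|_2^2\le2\|e\|_1$ and $\|d\|_1\le C\|d\|_2$. □

## 5. Descent method with arbitrary tolerances

We recall Algorithm 4.1 of [1]. Given $\alpha,\beta\in(0,1)$ and $x^0\in D$, it computes

$$y^i=y^\varepsilon(x^i),\qquad d^i=y^i-x^i,\qquad x^{i+1}=x^i+\lambda_id^i,$$

where $\lambda_i$ is the largest of the numbers $\lambda=1,\beta,\beta^2,\dots$ satisfying

$$f_\varepsilon(x^i+\lambda d^i)\le f_\varepsilon(x^i)-\alpha\lambda\varepsilon\langle\nabla\varphi(y^i)-\nabla\varphi(x^i),d^i\rangle.$$

For each fixed $\varepsilon$ one has $d^i\to0$ [1, Theorem 4.1 and Propositions 3.2, 3.5]. We change only the stopping rule.

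**Method.** Fix $z^0\in D$ and two positive sequences $\{\varepsilon_k\}\searrow0$ and $\{\eta_k\}$. At stage $k=1,2,\dots$, run the algorithm with $\varepsilon=\varepsilon_k$ from $x^0=z^{k-1}$. Let $z^k$ be the first iterate $x^i$ for which $\|d^i\|_2\le\eta_k$.

**THEOREM 5.1.** *Let (A1) and (B1) hold, together with (A2) or (A2′). Put $\nu=1/(2m)$ in the first case and $\nu=\gamma/2$ in the second. Then*

*(i) each stage of the method is finite;*

*(ii) $\|z^k-x^*\|_2\le C\eta_k^\nu+\|x^{\varepsilon_k}-x^*\|_2$, where $C$ is the constant in (3.8) or (4.2);*

*(iii) $\{z^k\}$ converges strongly to $x^*$ whenever $\eta_k\to0$.*

*Proof.* Assertion (i) holds because $d^i\to0$. Assertion (ii) follows from Theorem 3.5 or Theorem 4.2, applied at $x=z^k$. Assertion (iii) follows from (ii) and $x^{\varepsilon_k}\to x^*$. □

In particular, a constant tolerance $\eta$ gives $\limsup_k\|z^k-x^*\|_2\le C\eta^\nu$, however fast $\varepsilon_k$ decreases. Note that (ii) gives no rate for the regularization error $\|x^{\varepsilon_k}-x^*\|_2$.

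## 6. Examples

In this section, (A1) holds and $\varphi(x)=\frac12\|x\|_2^2$. Then $y^\varepsilon(x)$ is the pointwise projection of $-\nabla f(x)/\varepsilon$ onto $[-1,1]$. The first example shows that box constraints alone do not give a uniform bound.

**Example 6.1.** Let $\Omega=(0,2)$ and let $\chi$ be the indicator of $(0,1)$. Let $r_k$, $k\ge1$, be the Rademacher functions on $(0,1)$, extended by zero, and set $s_k(t)=r_k(t-1)$. The function

$$f(x)=\langle\chi,x\rangle+\frac12\sum_{k\ge1}\langle r_k-2^{-k}s_k,x\rangle^2$$

is convex and quadratic and has a Lipschitz continuous gradient. Since $\nabla f(-\chi)=\chi$, we have $x^\varepsilon=-\chi$ for $\varepsilon\le1$.

Take $a=2^{-k}$, $\varepsilon=a^2$, and

$$x=-\chi+2a(\chi+r_k)+s_k\in D.$$

Then $\nabla f(x)=\chi+ar_k-a^2s_k$, so $y^\varepsilon(x)=-\chi+s_k$. Thus

$$\|d\|_2=\sqrt{8\varepsilon},\qquad\|x-x^\varepsilon\|_2\ge1.$$

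For general problems, therefore, the test $\|d\|=O(\sqrt\varepsilon)$ can accept points far from $x^\varepsilon$.

Next we show that the exponents in Theorem 3.5 cannot be increased, even if $C$ may depend on the target and $d$ is measured in $L_\infty$.

**PROPOSITION 6.2.** *Let $m\ge1$, $\ell u=u^{(m)}$, and $F(t,u)=u^2/2$. There are $b\in L_2$ and $c_1>0$ with the following property. For each $\eta\in(0,1]$ and all sufficiently small $\varepsilon>0$, some $x\in D$ satisfies*

$$\|x-y^\varepsilon(x)\|_\infty=\eta,\qquad2\|x-x^\varepsilon\|_1\ge\|x-x^\varepsilon\|_2^2\ge c_1\eta^{1/m}.$$

*Proof.* The operator $S$ has the kernel $(t-s)_+^{m-1}/(m-1)!$, which lies between $0$ and $1$. Put

$$c_0=\frac{2^{-m-2}}{(m-1)!},\qquad A=\frac{2\cdot16^m+4}{c_0},\qquad p^*(t)=A(1-2t)(1-t)^{2m}.$$

Let $x^*=-\operatorname{sign}p^*$ and $b=Sx^*-\ell^*p^*$. Since $p^*\in W$, we have $\nabla f(x^*)=p^*$. Hence $x^*$ solves (1.1).

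Let $g$ equal $\eta$ on $(0,1/4)$ and zero elsewhere, and let $\bar y$ be the minimizer of $f(\cdot+g)$ on $D$. Set

$$\xi=\bar y-x^*,\qquad\bar v=S(\xi+g),\qquad\bar q=S^*\bar v,\qquad p=\nabla f(\bar y+g)=p^*+\bar q.$$

Then $\bar y=-\operatorname{sign}p$ a.e. on $\{p\ne0\}$. Adding the optimality conditions for $x^*$ and $\bar y$ gives $\langle\bar v,S\xi\rangle\le0$. Hence $\|\bar v\|_2\le\|Sg\|_2\le\eta$, and so $|\bar q|\le\eta$.

On $(0,3/4)$ we have $|p^*|\ge16^{-m}A|1-2t|$. It follows that $p>0$ on $[0,1/4]$. It also follows that $\xi$ vanishes on $(0,3/4)$ outside an interval of length $16^m\eta/A$. Thus

$$\|\xi\|_{1,(0,3/4)}\le2\cdot16^m\eta/A\le\eta/2.\tag{6.1}$$

On $(3/4,1)$ we have $\xi\le0$. Together with (6.1), this gives $\bar v\le\eta$ on $[0,1]$, and so $\bar q(t)\le\eta(1-t)^m$. Moreover,

$$-A(1-t)^{2m}\le p^*(t)\le-\tfrac12A(1-t)^{2m}\quad\text{on }(3/4,1).\tag{6.2}$$

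Therefore, on this interval, $\xi$ can be nonzero only where $(1-t)^m\le2\eta/A$. This part of $\xi$ contributes at most $4\eta/A$ in absolute value to $\bar v$. Since $Sg\ge2c_0\eta$ on $(3/4,1)$, we obtain there

$$\bar v\ge2c_0\eta-(2\cdot16^m+4)\eta/A=c_0\eta,\qquad\bar q(t)\ge c_0\eta(1-t)^m/m!.$$

Put $h=(c_0\eta/(m!A))^{1/m}<1/4$. By (6.2), $p>0$ on $(1-h,1)$, and so $\xi=-2$ there. Consequently, $\|\xi+g\|_2^2\ge4h$.

Finally, let $y_\varepsilon$ minimize $f(\cdot+g)+\varepsilon\varphi$ on $D$, and put $x=y_\varepsilon+g$. As $\varepsilon\to0$, we have $y_\varepsilon\to\bar y$ in $L_2$, and hence $\nabla f(x)\to p$ uniformly. By optimality, $y_\varepsilon$ is the pointwise projection of $-\nabla f(x)/\varepsilon$ onto $[-1,1]$. For small $\varepsilon$, this gives $y_\varepsilon\le0$ on $(0,1/4)$. So $x\in D$, $y^\varepsilon(x)=y_\varepsilon$, and $d=-g$.

Since $x-x^\varepsilon\to\xi+g$ in $L_2$, we have $\|x-x^\varepsilon\|_2^2\ge h$ for small $\varepsilon$. The assertion follows with $c_1=(c_0/(m!A))^{1/m}$. □

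## 7. Conclusions

For control problems satisfying (A1), (B1), and either (A2) or (A2′), the length of the descent direction bounds the error uniformly in the regularization parameter and in the target. The stopping tolerance can therefore be chosen independently of that parameter. For ordinary differential equations of order $m$, the optimal exponent in $L_2$ is $1/(2m)$. For the Poisson equation, we have not determined the optimal exponent, and our proof does not cover dimensions $n\ge4$.
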